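# Long heatwaves under an unknown type of extremal dependence: sharp extrapolation limits for tail-symmetric Markov chains

Claude

*Autonomous unpublished manuscript*

**Summary** We estimate the probability that a time series stays above a high quantile for $m+1$ consecutive periods, without knowing whether consecutive extremes are asymptotically dependent. The series is a stationary, geometrically $\rho$-mixing Markov chain whose joint tail density has a symmetric Ledford–Tawn form. The coefficient of tail dependence $1/(1+a)$ and the angular density are unknown, and variation, moment and bias conditions are imposed. We construct a rank-based estimator and bound its logarithmic error simultaneously over all durations and all levels beyond the threshold. A local lower bound of the same order holds when $a$ stays away from one and the copula density stays away from zero. Let $N$ be the order of the number of pairs of consecutive exceedances. At the threshold level, the two bounds show that the relative error can vanish locally uniformly if and only if $m=o\{N^{1/2}(a+N^{-1/2})^{1/3}\}$. The horizon is thus $N^{1/2}$ for fixed $a>0$, but only $N^{1/3}$ under asymptotic dependence ($a=0$). At the latter scale, the error is described by the area under a Brownian excursion.

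**Keywords:** *Asymptotic independence, extremal serial dependence, heatwaves, minimax rates, nonparametric.*

## 1. INTRODUCTION

The damage caused by a heatwave depends on its length, and the events of most concern are longer than any on record. Their probabilities must be extrapolated from the dependence between consecutive extremes. This dependence comes in two types. Under asymptotic dependence, the chance that an extreme day is followed by another stays positive as the threshold rises. Under asymptotic independence, it tends to zero.

Cai et al. (2026) estimate the probability of a two-day heatwave by multiplying the marginal exceedance probability by $1-\hat\theta$, where $\hat\theta$ estimates the extremal index under the $D^{(2)}(u_n)$ condition. Their formula covers two days only, and it presupposes asymptotic dependence. Their simulations also show that the type is hard to discern: for a Gaussian autoregression, the correct hypothesis of no extremal clustering is rejected in up to 97.5% of the samples. We therefore ask for which durations the probability can be estimated when the type is unknown.

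We answer this question for Markov chains with a symmetric joint tail, under Assumption 2.1 below. The model contains an unknown density and an exponent $a\in[0,1]$, with $a=0$ corresponding to asymptotic dependence. Suppose the $k$ largest of $n$ observations are used, and that they contain of the order of $N$ consecutive pairs. For a run of $m+1$ days above the $(1-p)$-quantile, with $p\le k/n$, our estimator has logarithmic error of order

$$
\frac{m}{\sqrt N}\Big[\log\frac{k}{np}+\min\big\{m^{1/2},\,(a+N^{-1/2})^{-1/3}\big\}\Big].
$$

The bound holds for all $m$ and $p$ at once. If the copula density is bounded away from zero and $a$ from one, no estimator improves on this order locally uniformly.

If $a$ were known, the square bracket could be dropped. Its second term is the cost of the unknown exponent for long durations. When $a=0$, a long run typically rises a distance $\sqrt m$ above the threshold on the exponential scale. An undetectable change of $a$ by $N^{-1/2}$ then changes the log-probability by $m^{3/2}N^{-1/2}$. The main difficulty is to show that estimating the unknown density costs no more than this, uniformly as $a\downarrow0$ and $m\to\infty$. We do so through an exact trace identity, which removes the need for a spectral gap.

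Two bodies of work are closest to ours. The first concerns extremes of Markov chains. The random walk approximation under asymptotic dependence is due to Smith (1992), and Drees et al. (2015) estimate its step distribution nonparametrically. The joint tail model that covers both types comes from Ledford and Tawn (1996, 1997) and Ramos and Ledford (2009). Bortot and Tawn (1998) introduced it for Markov chains, and Draisma et al. (2004) study rank-based estimation of its exponent from independent pairs. Papastathopoulos et al. (2017) derive limits for both types over a fixed number of steps.

For heatwaves, Winter and Tawn (2016) simulate from a fitted Markov model that allows both types. Meurer et al. (2026) use Markov threshold models for attribution, and Mendel et al. (2026) derive return periods from a geometric duration law. To our knowledge, error bounds that cover both types and allow the duration to grow have not been obtained.

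The second body of work concerns random walks above a wall that are penalized by their area. The height scale $a^{-1/3}$ is known there (Hryniv and Velenik, 2004; Ioffe et al., 2015), and our trace identity uses the classical device of rotating a closed path to its minimum (see Vervaat, 1979). What we need in addition is stability with respect to the step distribution, in a metric weak enough for that distribution to be estimated at rate $N^{-1/2}$.

Section 2 presents the model, the estimator and the results. Section 3 gives examples and Section 4 concludes. Proofs are in Appendix A.

## 2. THE NONPARAMETRIC FRAMEWORK

We observe $X_1,\dots,X_n$ from a strictly stationary sequence with continuous marginal distribution function $F$. Put $V_t=1-F(X_t)$. The target is

$$
S_m(p)=\mathbb P(V_0\le p,\dots,V_m\le p),\qquad m\ge1 .
$$

Let $k\to\infty$ and $p_n=k/n\to0$. The law of the sequence may depend on $n$, so the results below are uniform over the model.

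**Assumption 2.1.** *The following conditions hold for fixed constants $B\ge1$ and $\delta\in(0,1/2)$.*

*A1. $\{X_t\}$ is a Markov chain, and the maximal correlation between $X_0$ and $X_l$ is at most $Be^{-\delta l}$.*

*A2. On $(0,ep_n]^2$, the pair $(V_0,V_1)$ has density*

$$
q(v,v')=c_0\,(vv')^{(a-1)/2}\big\{w(\log(v/v'))+r(v,v')\big\}, \tag{2.1}
$$

*where $c_0>0$, $a\in[0,1]$, and $w$ is an even probability density. Its total variation satisfies $\mathrm{TV}(w)\le B$, and $\int e^{(\gamma+\delta)|z|}w(z)\,dz\le B$ with $\gamma=(1+a)/2$.*

*A3. $N:=nc_0p_n^{1+a}\to\infty$, and $|r(v,v')|\le BN^{-1/2}e^{-\delta|\log(v/v')|}$.*

Under these conditions $\mathbb P(V_1\le p\mid V_0\le p)$ is of order $c_0p^a$. Hence $1/(1+a)$ is the coefficient of tail dependence, and $N$ is the order of the expected number of pairs of consecutive exceedances. The moment condition in A2 is slightly stronger than finiteness of the hidden angular measure (Resnick, 2002). Condition A3 allows a bias of the same order as the sampling error.

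Runs in the sample are short. For a fixed large $l$, the $l$-step transition operator restricted to $\{V\le p_n\}$ has $L^2$ norm at most $p_n+Be^{-\delta l}\le1/2$. Thus $nS_{jl}(p_n)\le k2^{-j}$, and the longest run above the threshold has length $O_{\mathbb P}(\log k)$.

We write $\lesssim$ and $\asymp$ for bounds up to positive constants depending only on $B$, $\delta$ and the fixed kernel $K$ introduced below. Such constants are also denoted by $c$ and $C$.

### 2.1. Nonparametric estimation of $S_m(p)$

By the Markov property, $S_m(p)$ is the integral of $\prod_{i=1}^m q(v_{i-1},v_i)$ over $(0,p]^{m+1}$. If $r=0$, the substitution $v_i=pe^{-x_i}$ gives $S_m(p)=p(c_0p^a)^mQ_m(a,w)$, where

$$
Q_m(a,w)=\int_{(0,\infty)^{m+1}}e^{-(x_0+x_m)/2-aA(x)}\prod_{i=1}^m w(x_i-x_{i-1})\,dx,
\qquad A(x)=\sum_{i=1}^m\frac{x_{i-1}+x_i}{2}. \tag{2.2}
$$

Here $A(x)$ is the area between the path and the threshold. The following result describes how $Q_m$ responds to each argument. Define

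$$
H_m(a)=\min\{m^{1/2},a^{-1/3}\},\qquad
\|\nu\|_{BL}=\sup\Big\{\int h\,d\nu:\ \|h\|_\infty\le1,\ \mathrm{Lip}(h)\le1\Big\}.
$$

Let $\mathcal W_B$ be the convex set of even functions $w\ge0$ with $\mathrm{TV}(w)\le B$, $\int w\ge1/B$ and $\int(1+z^2)w(z)\,dz\le B$.

**Proposition 2.1.** *For $w,w'\in\mathcal W_B$, $0\le a\le a'\le1$ and $m\ge1$,*

$$
\log Q_m(a,w)-\log Q_m(a',w)\asymp m\,(a'-a)\,H_m(a'), \tag{2.3}
$$

$$
|\log Q_m(a,w)-\log Q_m(a,w')|\lesssim m\,\|w-w'\|_{BL}. \tag{2.4}
$$

*Under Assumption 2.1, for all large $n$, all $m\ge1$ and all $0<p\le p_n$,*

$$
\big|\log S_m(p)-\log\{p(c_0p^a)^mQ_m(a,w)\}\big|\lesssim mN^{-1/2}. \tag{2.5}
$$

We now estimate the ingredients of (2.5). Let $R_t=\#\{s\le n:X_s\ge X_t\}$, and put

$$
\hat x_t=\log(k/R_t),\qquad \hat z_t=\hat x_{t+1}-\hat x_t,\qquad
I=\{t<n:R_t\vee R_{t+1}\le k\},\qquad \hat N=|I|.
$$

Let $\hat a$ be the point of $[0,1]$ closest to the Hill-type estimate $\hat N/\sum_{t\in I}(\hat x_t\wedge\hat x_{t+1})-1$, and let $\hat\gamma=(1+\hat a)/2$. Fix an even, twice continuously differentiable probability density $K$ supported on $[-1,1]$. With $b=\hat N^{-1/4}$ and $K_b=K(\cdot/b)/b$, set

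$$
\hat g(z)=\frac{\hat\gamma}{k}\sum_{t\in I}e^{\hat\gamma|\hat z_t|}\big\{K_b(z-\hat z_t)+K_b(z+\hat z_t)\big\}.
$$

This function estimates $c_0p_n^aw$. Since $Q_m$ is homogeneous of degree $m$ in its second argument, our estimator is

$$
\hat S_m(p)=p\,(p/p_n)^{\hat am}\,Q_m(\hat a,\hat g). \tag{2.6}
$$

It is defined arbitrarily if a denominator vanishes, and it can be computed by $m$ one-dimensional convolutions. With $m=1$, $\hat a=0$ and no smoothing, it equals $p\hat N/k$. Up to an end effect, this is the two-day formula of Cai et al. (2026).

Define

$$
\Psi_n(m,p)=\frac m{\sqrt N}\Big\{\log\frac{p_n}p+H_m\big(a+N^{-1/2}\big)\Big\}.
$$

**Theorem 2.1.** *Under Assumption 2.1,*

$$
\sup_{m\ge1}\ \sup_{0<p\le p_n}\frac{|\log\hat S_m(p)-\log S_m(p)|}{\Psi_n(m,p)}=O_{\mathbb P}(1).
$$

*If the true $a$ is used in place of $\hat a$, the same holds with $mN^{-1/2}$ in place of $\Psi_n(m,p)$.*

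Let $\hat\Psi_n$ be $\Psi_n$ evaluated at $(\hat a,\hat N)$. By Lemma A.3, $\hat\Psi_n/\Psi_n$ and its reciprocal are bounded in probability, uniformly in $(m,p)$. For any $t_n\to\infty$, the bands $\hat S_m(p)\exp\{\pm t_n\hat\Psi_n(m,p)\}$ therefore cover all $S_m(p)$ simultaneously with probability tending to one. No preliminary decision on the type of dependence is needed.

### 2.2. Determination of the extrapolation horizon

The next theorem shows that every term of $\Psi_n$ is necessary, even when $F$ and $w$ are known.

**Theorem 2.2.** *Let $\mathbb P$ satisfy Assumption 2.1 with $a+N^{-1/2}\le1$. Suppose that $(V_0,V_1)$ has a density on the whole unit square, which is at least $\delta$ wherever $v\vee v'>1/2$. Then, for all large $n$, there is a chain $\mathbb P'$ with the following properties.*

*(a) It has the same $F$ and $w$. It satisfies Assumption 2.1 with $a$, $N$ and $\delta$ replaced by $a+N^{-1/2}$, $Ne^{-1/\sqrt N}$ and $\delta/8$.*

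*(b) For all $m\ge1$, all $0<p\le p_n$ and every estimator $\tilde S$,*

$$
\max_{\mathbb P^*\in\{\mathbb P,\mathbb P'\}}\mathbb P^*\big(|\log\tilde S-\log S^*_m(p)|\ge c\,\Psi_n(m,p)\big)\ge c,
$$

*where $S_m^*$ is computed under $\mathbb P^*$.*

Call an estimator ratio-consistent if $\tilde S/S_m(p)\to1$ in probability, and put

$$
m_n^*=N^{1/2}\big(a+N^{-1/2}\big)^{1/3}.
$$

This quantity has the same order under $\mathbb P$ and $\mathbb P'$.

**Corollary 2.1.** *Let Assumption 2.1 hold, and let $m$ and $p\le p_n$ depend on $n$, with $p_n/p$ bounded. If $m/m_n^*\to0$, then $\hat S_m(p)$ is ratio-consistent. If $m/m_n^*\not\to0$ and the conditions of Theorem 2.2 hold, then no estimator is ratio-consistent under both $\mathbb P$ and $\mathbb P'$.*

For a given $N$, asymptotic dependence is therefore the harder case. Its horizon would be at least of order $N^{1/2}$ if $a=0$ were known, and it falls to $N^{1/3}$ when this has to be learned from the data. A preliminary test cannot remove the loss, because the corollary covers all estimators. The situation resembles long-horizon forecasting near a unit root (Phillips, 1998).

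### 2.3. The boundary between the two types of dependence

At the critical duration, the error has an explicit form. Let $\mathbf e$ be a normalized Brownian excursion and let

$$
\Phi(s)=\mathbb E\exp\Big(-s\int_0^1\mathbf e(t)\,dt\Big)
$$

be the Laplace transform of its area (see Janson, 2007).

**Proposition 2.2.** *Let Assumption 2.1 hold with a density $w$ that does not depend on $n$ and has variance $\sigma^2$. If $a=O(N^{-1/2})$, $m\to\infty$ and $m=O(N^{1/3})$, then*

$$
\frac{\hat S_m(p_n)}{S_m(p_n)}=\frac{\Phi(\sigma\hat am^{3/2})}{\Phi(\sigma am^{3/2})}+o_{\mathbb P}(1).
$$

Thus, at this scale, the error comes entirely from $\hat a$. Given $\hat a$, it depends on the unknown density only through $\sigma$.

## 3. EXAMPLES

Table 1 lists two families that satisfy Assumption 2.1 for suitable $B$ and $\delta$.

Table 1: Orders of an admissible $k$, of $N$, and of the horizon.

| Model | $a$ | $k$ | $N$ | $m_n^*$ |
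|---|---|---|---|---|
| Logistic | $0$ | $n^{2/3}$ | $n^{2/3}$ | $n^{2/9}$ |
| Ledford–Tawn | in $(0,1)$ | $n^{(2-a)/(3-a)}$ | $n^{2(1-a)/(3-a)}$ | $n^{(1-a)/(3-a)}$ |

*Logistic chains.* Let $\ell(s,t)=(s^{1/\alpha}+t^{1/\alpha})^\alpha$ with $0<\alpha<1$. Then $q=e^{s+t-\ell}(\ell_1\ell_2-\ell_{12})$ at $s=-\log(1-v)$ and $t=-\log(1-v')$, where subscripts denote partial derivatives. We have $0\le\ell_1\ell_2\le1$ and

$$
-\ell_{12}(s,t)=c_0(st)^{-1/2}w(\log(s/t)),\qquad w(z)\propto\cosh\{z/(2\alpha)\}^{\alpha-2}.
$$

Since $\log w$ is Lipschitz, (2.1) holds with $r=O(p_ne^{-|z|/2})$, where $z=\log(v/v')$. The chain is reversible and geometrically ergodic (Chen et al., 2009), which gives A1 (Roberts and Rosenthal, 1997). After mixing the copula with any positive proportion of the independence copula, Theorem 2.2 applies as well.

*Ledford–Tawn chains.* Take any $a<1$ and any $w$ as in A2. One choice is $w(z)\propto\cosh\{z/(2\alpha)\}^{\alpha(1+a)-2}$ with $\alpha(1+a)<1$, which gives the symmetric logistic tail of Ramos and Ledford (2009). For $c_0\le1/(2B)$, the function $J(v,v')=c_0(vv')^{(a-1)/2}w(\log(v/v'))$ on $(0,1)^2$ has margins $j\le1/2$. Hence

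$$
q(v,v')=J(v,v')+\frac{\{1-j(v)\}\{1-j(v')\}}{1-\int j}
$$

is a copula density whose last term lies in $[1/4,2]$. The lower bound gives A1, and the upper bound gives $r=O(p_n^{1-a}e^{-(1-a)|z|/2})$. Both theorems apply.

*The role of symmetry.* The evenness of $w$ cannot simply be omitted. Consider a chain with $a=0$, $r=0$ and $w$ supported on $[1,2]$, whose density is bounded below outside $(0,ep_n]^2$. Every run has $x_i\ge i$, so $A(x)\ge m^2/2$. The alternative constructed in the proof of Theorem 2.2 then lowers $\log S_m(p)$ by at least $m^2/(2\sqrt N)$. Ratio-consistency under both chains requires $m=o(N^{1/4})$.

## 4. CONCLUSION

For the chains in Assumption 2.1, a single rank-based estimator extrapolates in both level and duration under either type of extremal dependence. Its rate is locally optimal under the additional conditions of Theorem 2.2. Near asymptotic dependence, not knowing the type reduces the attainable duration to the cube root of the number of joint exceedances.

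The results concern rates rather than optimal constants, and they take $k$ as given. They do not cover chains of higher order, asymmetric joint tails or infinite hidden angular measures. In particular, the Gaussian autoregression lies outside the model.

## APPENDIX A: MAIN PROOFS

Lemma A.1 supplies the operator estimates behind Proposition 2.1. Lemmas A.2 and A.3 control the ranks and the estimated parameters. Throughout, $\varepsilon=N^{-1/2}$.

On $L^2(0,\infty)$, let $T=T_a$ be the self-adjoint operator with kernel $e^{-ax/2}w(y-x)e^{-ay/2}$, and let $\lambda$ be its norm. With $f(x)=e^{-x/2}$, we have $Q_m(a,w)=\langle f,T^mf\rangle$. Write $H_j=H_j(a)$, $H_0=1$, and $[g]=\int_0^\infty(1+x)g(x)\,dx$.

**Lemma A.1.** *Let $w\in\mathcal W_B$ be a probability density, $a\in[0,1]$ and $j\ge1$.*

*(a) $e^{-Ca^{2/3}}\le\lambda\le1$.*

*(b) For $g\ge0$,*

$$
\int xT^jg(x)\,dx\lesssim[g],\qquad \|T^jg\|_2\lesssim\lambda^jH_j^{-3/2}[g],\qquad \|T^jg\|_\infty\lesssim\lambda^jH_j^{-2}[g].
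$$

*(c) $Q_j(a,w)\asymp\lambda^jH_j^{-3}$.*

For $g=f$, the bounds in (b) also hold trivially at $j=0$.

PROOF. *Proof of (a).* Young's inequality gives $\lambda\le1$. Let $g(x)=\sin(\pi x/h)$ on $[0,h]$ and $g=0$ elsewhere. Then

$$
\langle g,Tg\rangle\ge e^{-ah}\Big\{\|g\|_2^2-\frac12\int\|g(\cdot+z)-g\|_2^2\,w(z)\,dz\Big\}
\ge e^{-ah}\Big(1-\frac{\pi^2B}{2h^2}\Big)\|g\|_2^2 ,
$$

where the norms are over $\mathbb R$. Take $h=\pi B^{1/2}a^{-1/3}$ if $a>0$, and let $h\to\infty$ if $a=0$.

*Proof of (b).* The kernel of $T$ is dominated by that of $T_0$, which we treat first. Let $\xi_j$ be the random walk with step density $w$ started at $x>0$, and let $\tau$ be its first entrance time into $(-\infty,0]$. Optional stopping gives

$$
\mathbb E_x(\xi_j;\tau>j)\le\mathbb E_x(x-\xi_\tau).
$$

The variable $x-\xi_\tau$ is a sum of descending ladder heights, stopped when it reaches $x$. For continuous symmetric steps with variance $\sigma^2$, a ladder height has mean $\sigma/\sqrt2$ (Feller, 1971, Section XVIII.5). Since $\|w\|_\infty\le B$, it exceeds $1/(4B)$ with probability at least $1/4$. The expected number of summands is therefore at most $4(1+4Bx)$. Wald's identity yields $\mathbb E_x(\xi_j;\tau>j)\lesssim1+x$, and the symmetry of $T_0$ gives the first bound.

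Put $u_j=\|T_0^jg\|_\infty$, which is non-increasing in $j$. Any $\phi\ge0$ on $(0,\infty)$ satisfies $\|\phi\|_1^2\le2\|\phi\|_\infty\int x\phi$. Hence $\|T_0^jg\|_1\lesssim(u_j[g])^{1/2}$. The convolution powers of a bounded density satisfy $\|w^{*j}\|_\infty\le2\|w\|_\infty j^{-1/2}$ (Bobkov and Chistyakov, 2014). Therefore

$$
u_{2j}\le\|w^{*j}\|_\infty\|T_0^jg\|_1\lesssim j^{-1/2}(u_j[g])^{1/2}.
$$

So $y_j=ju_j/[g]$ satisfies $y_1\le B$ and $y_{2j}\le Cy_j^{1/2}$. It is bounded along powers of two, and by monotonicity of $u_j$ it is bounded for all $j$. We obtain

$$
\|T_0^jg\|_\infty\lesssim j^{-1}[g],\qquad \|T_0^jg\|_1\lesssim j^{-1/2}[g],\qquad \|T_0^jg\|_2\lesssim j^{-3/4}[g].
$$

This proves (b) for $a=0$. For $a>0$, put $J=\lceil a^{-2/3}\rceil$. By (a), $\lambda^{2J}\asymp1$, so (b) follows for $j\le2J$. For $j>2J$, use

$$
\|T^jg\|_2\le\lambda^{j-J}\|T^Jg\|_2,\qquad
\|T^jg\|_\infty\le\|w^{*J}\|_2\|T^{j-J}g\|_2,\qquad \|w^{*J}\|_2\lesssim J^{-1/4}.
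$$

*Proof of (c).* The upper bound follows from (b) and $Q_j\le\|T^{\lfloor j/2\rfloor}f\|_2\|T^{\lceil j/2\rceil}f\|_2$.

For the lower bound, first let $a>0$ and $l=2j+2$. The squared Hilbert–Schmidt norm of $T^{j+1}$ is

$$
\|T^{j+1}\|_{HS}^2=\int_{(0,\infty)^l}e^{-a\sum_ix_i}\prod_{i\in\mathbb Z/l\mathbb Z}w(x_{i+1}-x_i)\,dx .
$$

By cyclic symmetry, this is $l$ times the integral over the set where $x_0$ is the smallest coordinate. On that set, substitute $x_i=x_0+y_i$ for $i\ne0$. Integration over $x_0$ contributes the factor $1/(al)$. What remains is $\langle w_a,T^{2j}w_a\rangle$, where $w_a(y)=e^{-ay/2}w(y)$ for $y>0$. This gives the trace identity

$$
\|T^jw_a\|_2^2=a\,\|T^{j+1}\|_{HS}^2\ \ge\ a\lambda^{2j+2}. \tag{A.1}
$$

The left side is non-increasing in $a\ge0$. If $a<j^{-3/2}$, it is at least its value at $j^{-3/2}$, which is $\gtrsim j^{-3/2}$ by (A.1) and (a). Since $H_j^{-3}=a\vee j^{-3/2}$, we conclude that

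$$
\|T^jw_a\|_2\gtrsim\lambda^jH_j^{-3/2}\qquad\text{for all }a\in[0,1].
$$

For $L\ge1$ we have $[w_a1_{(L,\infty)}]\le2B/L$. By (b), we can fix $L=L(B)$ so that removing this part of $w_a$ loses at most half of the last bound. As $w_a\le B$, the function $\chi=1_{(0,L]}$ satisfies $\|T^j\chi\|_2\gtrsim\lambda^jH_j^{-3/2}$. This also holds for $j=0$.

Finally, $f\gtrsim\chi$. Also $Tf\gtrsim\chi$, because $w$ has mass at least $1/4$ on $[0,\sqrt{2B}]$. Both $Q_{2j}$ and $Q_{2j+1}$ are therefore $\gtrsim\|T^j\chi\|_2^2$, which proves (c). □

PROOF. (**Proof of Proposition 2.1**) Dividing a member of $\mathcal W_B$ by its integral gives a probability density in $\mathcal W_{B^2}$, to which Lemma A.1 applies.

*Proof of (2.3).* We may assume $\int w=1$. Let $\mathbb E_a$ denote expectation under the probability density proportional to the integrand in (2.2). Then $-\partial_a\log Q_m=\mathbb E_aA$, which is non-increasing in $a$ because $\log Q_m$ is convex. The coordinate $x_i$ has density $(T^if)(T^{m-i}f)/Q_m$. We claim that

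$$
\mathbb E_aA\asymp mH_m(a). \tag{A.2}
$$

For $\lfloor m/3\rfloor\le i\le m-\lfloor m/3\rfloor$, Lemma A.1 bounds the density of $x_i$ by $CH_m^{-4}/H_m^{-3}=C/H_m$. Hence $\mathbb E_ax_i\gtrsim H_m$, which gives the lower bound.

For $a=0$ and $i\le m/2$,

$$
\mathbb E_0x_i\le\frac{\|T_0^{m-i}f\|_\infty\int xT_0^if(x)\,dx}{Q_m(0,w)}\lesssim m^{1/2}.
$$

The other indices follow by symmetry, so $\mathbb E_aA\le\mathbb E_0A\lesssim m^{3/2}$. If $am^{3/2}\ge1$, monotonicity and Lemma A.1 also give

$$
a\,\mathbb E_aA\le\log\frac{Q_m(0,w)}{Q_m(a,w)}\le C+m\log\frac1\lambda\lesssim ma^{2/3}.
$$

This proves (A.2). Now integrate over $s\in[a,a']$, using $H_m(a')\le H_m(s)\le(a'/s)^{1/3}H_m(a')$ and $\int_a^{a'}(a'/s)^{1/3}ds\le\frac32(a'-a)$.

*Proof of (2.4).* Along the segment from $w$ to $w'$, the derivative of $\log Q_m$ is

$$
\frac1{Q_m}\sum_{i=0}^{m-1}\int h_i(z)(w'-w)(z)\,dz,\qquad h_i(z)=\int g_i(x)g_{m-1-i}(x+z)\,dx .
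$$

Here $g_i(x)=e^{-ax/2}T^if(x)$ for $x>0$ and $g_i=0$ otherwise. Both $T$ and $Q_m$ refer to the current point $\bar w$ of the segment. Normalizing $\bar w$ changes $h_i/Q_m$ by a factor in $[1/B,B]$, so we may assume $\int\bar w=1$.

Put $n_i=\lambda^iH_i^{-3/2}$. By Lemma A.1, $\|g_i\|_2+\|g_i\|_\infty\lesssim n_i$ and $n_{i-1}\lesssim n_i$. For $i\ge1$ and $x>0$, we have $g_i(x)=e^{-ax}(\bar w*g_{i-1})(x)$, and

$$
\|(\bar w*g_{i-1})'\|_2\le\mathrm{TV}(\bar w)\|g_{i-1}\|_2 .
$$

The distributional derivative of $g_i$ is thus an atom at zero of size $\lesssim n_i$ plus a function of $L^2$ norm $\lesssim n_i$. The same is clear for $i=0$. It follows that $\|h_i\|_\infty+\mathrm{Lip}(h_i)\lesssim n_in_{m-1-i}$. By Lemma A.1(c),

$$
\frac1{Q_m}\sum_{i=0}^{m-1}n_in_{m-1-i}\lesssim\sum_{i\le m/2}\Big(\frac{H_m}{H_i}\Big)^{3/2}\lesssim\sum_{i\le m/2}\Big(\frac m{i+1}\Big)^{3/4}\lesssim m .
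$$

Integrating along the segment gives (2.4).

*Proof of (2.5).* Let $w_\pm(z)=\max\{w(z)\pm B\varepsilon e^{-\delta|z|},0\}$. Since $q\ge0$, A3 gives $w_-\le w+r\le w_+$. Hence $S_m(p)/\{p(c_0p^a)^m\}$ lies between $Q_m(a,w_-)$ and $Q_m(a,w_+)$. For large $n$, the functions $w$ and $w_\pm$ belong to a fixed class $\mathcal W_{B'}$, and $\|w_\pm-w\|_{BL}\lesssim\varepsilon$. Apply (2.4). □

We turn to the data. From now on, write

$$
x_t=\log(p_n/V_t),\qquad M_t=x_t\wedge x_{t+1},\qquad z_t=x_{t+1}-x_t .
$$

By (2.1), the pair $(M_t,z_t)$ has density

$$
\frac Nn\,e^{-2\gamma M-\gamma|z|}\{w(z)+r\}\quad\text{on }\{M>-1\},\qquad |r|\le B\varepsilon e^{-\delta|z|}. \tag{A.3}
$$

Jensen's inequality shows that $\omega=\int e^{-\gamma|z|}w(z)\,dz$ lies in $[1/B,1]$. As $\mathbb P(M_t>0)\le p_n$, (A.3) implies $N\lesssim k$ for large $n$.

We need two moment inequalities:

$$
\mathrm{Var}\sum_{t<n}\psi(X_t,X_{t+1})\lesssim n\|\psi\|_2^2,\qquad
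\Big\|\sum_{t\le n}\{\phi(X_t)-\mathbb E\phi(X_t)\}\Big\|_4\lesssim n^{1/2}\|\phi\|_2+n^{1/4}\|\phi\|_4 . \tag{A.4}
$$

The first follows from A1 and the Markov property. For the second, let $P$ be the transition operator and let $\phi$ be centered. By A1 and interpolation between $L^2$ and $L^\infty$, the function $g=\sum_{l\ge0}P^l\phi$ satisfies $\|g\|_s\lesssim\|\phi\|_s$ for $s=2,4$. Up to two boundary terms, the sum is the martingale with increments $g(X_t)-Pg(X_{t-1})$. Its predictable variation is at most $\sum_tP(g^2)(X_{t-1})$. By the first inequality, this has $L^2$ norm $\lesssim n\|g\|_2^2+n^{1/2}\|g\|_4^2$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) now gives the second.

**Lemma A.2.** *Let Assumption 2.1 hold and put $\beta=1/2+\delta/4$. There are variables $\Gamma_n=O_{\mathbb P}(1)$ such that*

$$
|\hat x_t-x_t|\le\Gamma_n\min\{1,\varepsilon e^{\beta x_t}\}\qquad\text{for all }t\le n\text{ with }x_t>-1 .
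$$

*With probability tending to one, $\hat x_t<0$ for all other $t\le n$.*

PROOF. Let $G(s)=\#\{t\le n:nV_t\le s\}$. Almost surely, $\hat x_t-x_t=-\log\{G(s)/s\}$ at $s=nV_t=ke^{-x_t}$.

By (A.4), an increment of $G(s)-s$ over an interval of length $l\ge1$ has $L^4$ norm $\lesssim l^{1/2}$. Split $[0,2^j]$ into $2^i$ equal intervals, where $0\le i\le j$ and $2^j\le n$. The largest of these increments has $L^4$ norm $\lesssim2^{i/4}2^{(j-i)/2}$. Summing over $i$, and using monotonicity of $G$ between integers, we get

$$
\Big\|\sup_{s\le2^j}|G(s)-s|\Big\|_4\lesssim2^{j/2}.
$$

A further summation over $j$ yields

$$
\sup_{1\le s\le ek}\frac{|G(s)-s|}{s^{3/4}}=O_{\mathbb P}(1),\qquad
\sup_{1\le s\le ek}\frac{|G(s)-s|}{s^{1/2}(k/s)^{\delta/4}}=O_{\mathbb P}(1). \tag{A.5}
$$

At sample points $G\ge1$, and $\mathbb P(\min_tnV_t\le s)\le s$. Together with the first bound in (A.5), these facts show that $|\log\{G(s)/s\}|=O_{\mathbb P}(1)$ uniformly over sample points $s\le ek$.

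At those with $s\ge1$, the second bound then gives

$$
|\log\{G(s)/s\}|\le O_{\mathbb P}(1)\,|G(s)/s-1|\le O_{\mathbb P}(1)\,k^{-1/2}(k/s)^\beta .
$$

For $s<1$ the final bound also holds, because $k^{-1/2}(k/s)^\beta\ge1$. Now use $k^{-1/2}\lesssim\varepsilon$. The last assertion follows from $\mathbb P\{G(ek)>k\}\to1$. □

**Lemma A.3.** *Let Assumption 2.1 hold and put $\hat w=(k/N)\hat g$. Then*

$$
\Big|\frac{\hat N}N-\frac{\omega}{2\gamma}\Big|+|\hat a-a|+\|\hat w-w\|_{BL}=O_{\mathbb P}(\varepsilon),\qquad
\mathrm{TV}(\hat w)+\int z^2\hat w(z)\,dz=O_{\mathbb P}(1).
$$

*The same holds if $a$ is used in place of $\hat a$.*

PROOF. For $\psi$ supported on $\{M>-1\}$, write $\mathbb A_n\psi=N^{-1}\sum_{t<n}\psi(M_t,z_t)$. Its mean follows from (A.3), and (A.4) gives

$$
\mathrm{Var}(\mathbb A_n\psi)\lesssim\varepsilon^2\iint\psi^2e^{-2\gamma M-\gamma|z|}\{w(z)+\varepsilon e^{-\delta|z|}\}\,dM\,dz. \tag{A.6}
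$$

*Step 1: known margins.* By (A.3) and (A.6),

$$
\mathbb A_n1\{M>0\}=\frac\omega{2\gamma}+O_{\mathbb P}(\varepsilon),\qquad
\mathbb A_n(M\vee0)=\frac\omega{(2\gamma)^2}+O_{\mathbb P}(\varepsilon). \tag{A.7}
$$

Let $\mu$ be the measure that puts mass $2\gamma e^{\gamma|z_t|}/N$ at $z_t$ for each $t<n$ with $M_t>0$. By (A.3), its mean is within $C\varepsilon$ of $w$ in total variation distance. Choose $L$ with $e^{\gamma L}=1/\varepsilon$. By A2, the expected mass of $\mu$ outside $[-L,L]$ is $\lesssim\varepsilon$.

Let $\nu$ be the restriction of $\mu-\mathbb E\mu$ to $[-L,L]$. Integration by parts gives

$$
\|\nu\|_{BL}\le|\nu([-L,L])|+\int_0^L\big\{|\nu((s,L])|+|\nu([-L,-s))|\big\}\,ds .
$$

On $[-L,L]$ we have $\varepsilon e^{\gamma|z|}\le1$. So (A.6) and A2 bound the variance of $\nu([-L,L])$ by $C\varepsilon^2$, and the variances of $\nu((s,L])$ and $\nu([-L,-s))$ by $C\varepsilon^2e^{-\delta s}$. Hence $\|\mu-w\|_{BL}=O_{\mathbb P}(\varepsilon)$.

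*Step 2: ranks.* Fix a large $\Gamma$. We work on the event that $\Gamma_n\le\Gamma$ and the last assertion of Lemma A.2 holds. Constants in this step may depend on $\Gamma$.

Let $\hat M_t=\hat x_t\wedge\hat x_{t+1}$. Ranks preserve order, so $|\hat M_t-M_t|\le\Gamma\min\{1,\varepsilon e^{\beta M_t}\}$ whenever $M_t>-1$. The indicators of $t\in I$ and of $M_t>0$ can therefore differ only if $|M_t|\le C\varepsilon$. Since $\beta<1\le2\gamma$, (A.3) gives

$$
\mathbb A_n\big(e^{(\gamma+\delta/4)|z|}1\{|M|\le C\varepsilon\}\big)=O_{\mathbb P}(\varepsilon),\qquad
\mathbb A_n\big(e^{\beta M}1\{M>-1\}\big)=O_{\mathbb P}(1). \tag{A.8}
$$

Thus $\hat N/N$ and $N^{-1}\sum_{t\in I}\hat M_t$ have the expansions in (A.7). Their ratio is $2\gamma+O_{\mathbb P}(\varepsilon)$, so $\hat a-a=O_{\mathbb P}(\varepsilon)$.

Restrict further to $|\hat a-a|\le\Gamma\varepsilon$. Let $h$ satisfy $\|h\|_\infty\le1$ and $\mathrm{Lip}(h)\le1$. For large $n$ and $M_t>-1$, Lemma A.2 gives

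$$
\big|\hat\gamma e^{\hat\gamma|\hat z_t|}h(\hat z_t)-\gamma e^{\gamma|z_t|}h(z_t)\big|
\lesssim e^{(\gamma+\delta/4)|z_t|}\big[\varepsilon+\min\{1,\varepsilon e^{\beta(M_t+|z_t|)}\}\big].
$$

The right side does not involve $h$, and its $\mathbb A_n$-average has mean $\lesssim\varepsilon$. To see this for the part of (A.3) containing $w$, use the second entry of the minimum and $\beta+\delta/4\le\gamma+\delta$. For the part containing $r$, use the first entry.

Let $\hat\mu$ put mass $2\hat\gamma e^{\hat\gamma|\hat z_t|}/N$ at $\hat z_t$ for each $t\in I$. The last bound, (A.8) and Step 1 give $\|\hat\mu-w\|_{BL}=O_{\mathbb P}(\varepsilon)$. Moreover,

$$
\int z^2d\hat\mu\lesssim\mathbb A_n\big\{(1+z^2)e^{(\gamma+\delta/4)|z|}1\{M>-1\}\big\}=O_{\mathbb P}(1).
$$

Since $w$ is even, both conclusions also hold for the symmetrization $\bar\mu$ of $\hat\mu$.

*Step 3: smoothing.* We have $\hat w=K_b*\bar\mu$, and $b^2\asymp\varepsilon$ with probability tending to one. For $h$ as above, the derivative of $s\mapsto\int h(z+s)w(z)\,dz$ is Lipschitz with constant $\mathrm{TV}(w)$. As $K$ is even, $\|K_b*w-w\|_{BL}\le Bb^2/2$. Therefore

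$$
\|\hat w-w\|_{BL}\le\|\bar\mu-w\|_{BL}+Bb^2/2=O_{\mathbb P}(\varepsilon).
$$

If $\|\phi\|_\infty\le1$, then $\phi*K_b'$ has supremum norm and Lipschitz constant $\lesssim b^{-2}$. By duality,

$$
\mathrm{TV}(\hat w)=\|K_b'*\bar\mu\|_1\le\mathrm{TV}(w)+Cb^{-2}\|\bar\mu-w\|_{BL}=O_{\mathbb P}(1).
$$

The bound on the second moment follows from Step 2. The argument is unchanged if $\hat a$ is replaced by $a$. □

PROOF. (**Proof of Theorem 2.1**) By Lemma A.3, for a large constant $\Gamma$ the event

$$
\hat w\in\mathcal W_\Gamma,\qquad |\hat a-a|+\|\hat w-w\|_{BL}\le\Gamma\varepsilon
$$

has probability arbitrarily close to one for all large $n$. We work on this event and let constants depend on $\Gamma$. Since $N/k=c_0p_n^a$,

$$
\hat S_m(p)=p\,(c_0p^a)^m\,(p/p_n)^{(\hat a-a)m}\,Q_m(\hat a,\hat w).
$$

Put $\Delta=|\hat a-a|$. Proposition 2.1 gives, for all $m$ and $p$,

$$
|\log\hat S_m(p)-\log S_m(p)|\lesssim m\big\{\varepsilon+\Delta\log(p_n/p)+\Delta H_m(a\vee\hat a)\big\}. \tag{A.9}
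$$

If $a\ge\varepsilon$, then $a\vee\hat a\ge(a+\varepsilon)/2$. If $a<\varepsilon$, we use $a\vee\hat a\ge\Delta$ and the fact that $sH_m(s)$ increases in $s$. In both cases $\Delta H_m(a\vee\hat a)\lesssim\varepsilon H_m(a+\varepsilon)$. As $H_m(a+\varepsilon)\ge2^{-1/3}$, the first assertion follows. The second is (A.9) with $\Delta=0$. □

PROOF. (**Proof of Theorem 2.2**) *Proof of (a).* Let $q$ be the density of $(V_0,V_1)$. Define

$$
D(v,v')=q(v,v')\Big\{1-\Big(\frac{vv'}{e^2p_n^2}\Big)^{\varepsilon/2}\Big\}\quad\text{on }(0,ep_n]^2,
$$

and $D=0$ elsewhere. Let $D_1$ and $D_2$ be its margins, let $\bar D$ be its integral, and put $\chi=2\cdot1_{(1/2,1)}$. Set

$$
q'(v,v')=q(v,v')-D(v,v')+D_1(v)\chi(v')+\chi(v)D_2(v')-\bar D\chi(v)\chi(v').
$$

Both margins of $q'$ are uniform. Since $\bar D\le ep_n\to0$, for large $n$ we have $q'\ge0$ everywhere and $q'\ge\delta/2$ on $\{v'>1/2\}$. Let $\mathbb P'$ be the stationary Markov chain with this pair density and marginal distribution $F$.

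On $(0,ep_n]^2$, the density $q'$ has the form (2.1) with the same $w$ and $r$, with $a'=a+\varepsilon$, and with $c_0'=c_0(ep_n)^{-\varepsilon}$. Hence $N'=Ne^{-\varepsilon}$, and A2 and A3 hold with $\delta/8$ for large $n$. For centered functions $\phi,\psi$ of unit variance,

$$
\mathbb E'\{\phi(V_0)-\psi(V_1)\}^2\ge\frac\delta2\int_{1/2}^1\int_0^1\{\phi(v)-\psi(v')\}^2\,dv\,dv'\ge\frac\delta4 .
$$

The maximal correlation at lag one is thus at most $1-\delta/8$, and A1 follows from the Markov property.

*Proof of (b).* We first bound the divergence between the two chains. Since $D/q\le\varepsilon(x_0+x_1+2)/2$ on $(0,ep_n]^2$, (A.3) gives

$$
\iint D^2/q\lesssim\varepsilon^2N/n=1/n .
$$

By the Cauchy–Schwarz inequality, $\int D_1^2$, $\int D_2^2$ and $\bar D^2$ are all at most $\iint D^2/q$. The terms of $q'$ containing $\chi$ are supported where $q\ge\delta$. Hence $\iint(q'-q)^2/q\lesssim1/n$. Both chains have the same stationary distribution, so the Kullback–Leibler divergence between the two laws of the sample is

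$$
(n-1)\iint q'\log(q'/q)\le C.
$$

Every test between them therefore has an error probability of at least $e^{-C}/4$ under one of the two laws (Tsybakov, 2009, Theorem 2.2).

Next we bound the separation $\Lambda=\log S_m(p)-\log S_m'(p)$. On $(0,p]^2$ we have $q'\le\{p/(ep_n)\}^\varepsilon q$, so

$$
\Lambda\ge m\varepsilon\{1+\log(p_n/p)\}.
$$

Also $c_0'p^{a'}\le c_0p^a$. Applying (2.5) to both chains and then (2.3), we obtain

$$
\Lambda\ge c\,m\varepsilon H_m(a+\varepsilon)-Cm\varepsilon .
$$

Adding $C+1$ times the first inequality to the second shows that $\Lambda\gtrsim\Psi_n(m,p)$. Now consider the test that selects the chain whose log-probability is closer to $\log\tilde S$. Whenever it errs, the estimation error is at least $\Lambda/2$. This proves (b). □

PROOF. (**Proof of Corollary 2.1**) Since $p_n/p$ is bounded,

$$
\Psi_n(m,p)\asymp\min\{(m/N^{1/3})^{3/2},\ m/m_n^*\}.
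$$

As $m_n^*\ge N^{1/3}$, this tends to zero exactly when $m/m_n^*\to0$. The first assertion follows from Theorem 2.1. The second follows from Theorem 2.2, applied along a subsequence on which $\Psi_n(m,p)$ stays away from zero. □

PROOF. (**Proof of Proposition 2.2**) Here $m\varepsilon\to0$. By (2.4), (2.5) and Lemma A.3,

$$
\frac{\hat S_m(p_n)}{S_m(p_n)}=\frac{Q_m(\hat a,w)}{Q_m(a,w)}\{1+o_{\mathbb P}(1)\}.
$$

Moreover, $Q_m(s,w)/Q_m(0,w)=\mathbb E_0e^{-sA}$, with $\mathbb E_0$ as in the proof of (2.3). Under the corresponding path law, the endpoints $x_0$ and $x_m$ are tight. Indeed, the Cauchy–Schwarz inequality and Lemma A.1 give, for $m\ge2$,

$$
\frac{\langle f1_{(L,\infty)},T_0^mf\rangle}{Q_m(0,w)}\lesssim[f1_{(L,\infty)}],
$$

and the right side tends to zero as $L\to\infty$.

Given its endpoints, the path is a random walk bridge conditioned to stay positive. We use the following result of Caravenna and Chaumont (2013). If the steps are centered, with variance $\sigma^2$ and a bounded density, and the endpoints are $o(\sqrt m)$, then this bridge converges weakly to $\mathbf e$ after time is divided by $m$ and space by $\sigma\sqrt m$.

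It follows that $A/(\sigma m^{3/2})$ converges in law to $\int_0^1\mathbf e(t)\,dt$. Therefore $\mathbb E_0e^{-sA}=\Phi(\sigma sm^{3/2})+o(1)$, uniformly for bounded $sm^{3/2}$. Both $am^{3/2}$ and $\hat am^{3/2}$ are $O_{\mathbb P}(1)$, and $\Phi$ is positive and continuous. The result follows. □
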